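\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lev}{\boldsymbol{\ell}}

\title{Sum Estimation Error Bounds via Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector similarity search can be used to estimate sums over a dataset, such as
kernel densities and softmax denominators. \citet{mussmann2026} split the data
into random levels, retrieve the top $k$ objects of each level, and prove that a
reweighted sum of these objects has relative error
$\mathcal{O}(\sqrt{\log(1/\delta)/k})$ with probability $1-\delta$. We give a
short, self-contained proof of their theorem that uses no martingale inequality.
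Outside a rare event, the ratio of the estimate to the sum is an average of sample
means of independent variables. Jensen's inequality then reduces the theorem to a
textbook calculation for one sample mean. The estimate, the hypotheses and the
leading constant are unchanged, and the lower-order term is halved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many quantities in machine learning are sums, over a large set of vectors, of a
score that grows with similarity to a query. A search index finds the largest
terms quickly, but the small terms may carry most of the sum. Combining one index
with a uniform sample handles both kinds \citep{mussmann2017,karppa2022} by
retrieving $\mathcal{O}(\sqrt n)$ of the $n$ vectors. \citet{mussmann2026} lower
this to $\mathcal{O}(\log n)$ by indexing random levels of geometrically
decreasing size.

In this work, we revisit their main result, a high probability bound on the
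relative error with explicit constants. It has two difficulties: whether an object
is retrieved depends on the levels of all higher-scoring objects, and the scores
are arbitrary. The original proof treats the first with a martingale Bernstein
inequality. For the second, it bounds the increments case by case and bounds the
conditional variance, a random quadratic form in the scores, through a chain of
five lemmas.

We remove both difficulties before bounding anything. The key idea is to discard
retrieved objects at random, in the analysis only, so that each object survives
with a fixed probability. The survivors then form an \emph{independent} sample,
and the original estimate is a conditional expectation of the estimate from this
sample. Moreover, decreasing scores are a mixture of zero-one scores. Both
operations are averages, and averaging cannot increase an exponential moment.

Our contributions are the following:
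\begin{itemize}
  \item Represent the estimate as an average of sample means of independent
        variables.
  \item Deduce the full error bound from Jensen's and Markov's inequalities and
        a geometric series.
  \item As a by-product, obtain the same rate under a condition on $k$ that does
        not involve $n$.
\end{itemize}
Section~\ref{sec:setting} gives the setting and Section~\ref{sec:method} contains
the entire proof. Sections~\ref{sec:related} and~\ref{sec:discussion} cover
earlier work and the scope of the argument. The by-product is in
Appendix~\ref{app:nfree}, which the main proof does not use.

\section{Setting}
\label{sec:setting}

We use the model and notation of \citet{mussmann2026}. A fixed query gives the
objects $x_1,\dots,x_n$ scores $f_1\ge\dots\ge f_n\ge 0$, and the target is
$F=\sum_i f_i>0$. The objects have independent levels
$\lev=(\ell_1,\dots,\ell_n)$, with $\Pr(\ell_i=\ell)=2^{-\ell}$ for
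$\ell=1,2,\dots$. An exact oracle returns the first $k$ objects of each level, or
all of them if there are fewer. Ties are broken by one order chosen independently
of the levels, on which we condition.

If $n\le k$, every object is returned and the estimate below is exact. We
therefore assume $n>k$ and set $\ell^*=\lfloor\log_2(n/k)\rfloor\ge0$. Logarithms
without a base are natural, and $y_+=\max(y,0)$.

\section{Method \& Analysis}
\label{sec:method}

\subsection{The estimate}

Call a level \emph{open at $i$} if it holds fewer than $k$ of
$x_1,\dots,x_{i-1}$. Let $I_i$ indicate that $\ell_i$ is open at $i$, which is
exactly when the oracle returns $x_i$. The estimate of \citet{mussmann2026} is
\begin{align}
  E=\sum_{i=1}^n \frac{I_i}{p_i}f_i,
  \qquad\text{where}\qquad
  p_i=\sum_{\ell\text{ open at }i}2^{-\ell}
     =\Pr(I_i=1\mid \ell_1,\dots,\ell_{i-1})>0 .
\end{align}

\subsection{Constructing an independent sample}
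\label{sec:sample}

Fix an integer $b\ge1$. Let $g_i$ be the number of levels $\ell\ge1$ with
$2^\ell b<i$, and define the deterministic weight $w_i=2^{g_i}$. Level $\ell$
fills after about $2^\ell k$ objects. So for $b$ a little below $k$, we expect all
levels above $g_i$ to be open at $i$, which would give the event
\begin{align}
  G=\{\,p_i\ge 1/w_i\text{ for all }i\le n\,\}.
\end{align}

Draw the levels in order. After drawing $\ell_i$, use fresh randomness to draw
$u_i$ uniformly from $[0,p_i]$ if $I_i=1$, and from $(p_i,1]$ if $I_i=0$. With
$f_{n+1}=0$, define
\begin{align}
  B_i=\mathbf{1}[u_i\le 1/w_i],\qquad
  A_m=\frac1m\sum_{i=1}^m w_iB_i,\qquad
  \pi_m=\frac{m(f_m-f_{m+1})}{F}.
\end{align}

\begin{proposition}
\label{prop:average}
The $B_i$ are independent with $\Pr(B_i=1)=1/w_i$, and $(\pi_m)_{m\le n}$ is a
probability vector. On the event $G$, the ratio $E/F$ equals
\begin{align}
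  R=\sum_{m=1}^n \pi_m\,\Ex[A_m\mid\lev].
\end{align}
\end{proposition}

\begin{proof}
Given everything drawn before $\ell_i$, the variable $u_i$ is uniform on $[0,p_i]$
with probability $p_i$ and uniform on $(p_i,1]$ otherwise. It is thus uniform on
$[0,1]$ whatever the past, so the $u_i$ are independent and uniform. This proves
the first claim. Next, $\pi_m\ge0$, and telescoping gives, for any
$y_1,\dots,y_n$,
\begin{align}
\label{eq:parts}
  \sum_{m=1}^n\frac{\pi_m}{m}\sum_{i=1}^m y_i=\frac1F\sum_{i=1}^n f_iy_i .
\end{align}
Taking $y_i=1$ shows that $\sum_m\pi_m=1$. Taking $y_i=\Ex[w_iB_i\mid\lev]$ proves
the last claim, because $\Pr(u_i\le1/w_i\mid\lev)=I_i/(w_ip_i)$ whenever
$1/w_i\le p_i$.
\end{proof}

\subsection{High probability bound}
\label{sec:bound}

The following is Theorem~3.2 of \citet{mussmann2026}, except that their second
term is twice ours.

\begin{theorem}
\label{thm:main}
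Let $0<\delta<1$ and $\Lambda=\log(3(\ell^*+3)/\delta)$. Suppose $k\ge8\Lambda$,
and let $b=k-\lceil\sqrt{2k\Lambda}\rceil$. With probability at least $1-\delta$,
\begin{align}
  \frac{|E-F|}{F}
  \le\sqrt{\frac{3\log(3/\delta)}{4b}}+\frac{\log(3/\delta)}{3b}
  =\mathcal{O}\left(\sqrt{\frac{\log(3/\delta)}{k}}\right).
\end{align}
\end{theorem}

In their example ($n=10^7$, $k=200$, $\delta=0.05$, hence $b=147$), the guarantee
improves from $0.1631$ to $0.1539$.

\begin{proof}
Let $\beta=k-\sqrt{2k\Lambda}$. The hypothesis gives $\beta\ge k/2$, so
$b=\lfloor\beta\rfloor\ge\lfloor k/2\rfloor\ge1$. Together with
$\log(3/\delta)\le k/8$, this justifies the $\mathcal{O}$ form. We show that $G$
is likely and that $R$ is close to $1$.

\begin{lemma}
\label{lem:good}
$\Pr(G)\ge1-\delta/3$.
\end{lemma}

\begin{proof}
Let $C$ be binomial with mean at most $\mu\in(0,k]$. Markov's inequality for
$(k/\mu)^C$, followed by $\log(1-x)\le-x-x^2/2$, gives the Chernoff bound
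\begin{align}
\label{eq:chernoff}
  \Pr(C\ge k)\le(\mu/k)^ke^{k-\mu}\le e^{-(k-\mu)^2/(2k)}.
\end{align}
Let $h=\ell^*+2$. For each $\ell\le h$, count the objects $x_i$ with
$i\le2^\ell b$ on level $\ell$. Also count all objects on levels above $h$. These
$\ell^*+3$ counts are binomial with mean at most $\beta$, since $b\le\beta$ and
$2^{-h}n\le k/2$. By Equation~\ref{eq:chernoff}, all are below $k$ except with
probability at most $(\ell^*+3)e^{-\Lambda}=\delta/3$. In that case every level
$\ell>g_i$ is open at $i$, because $i\le2^\ell b$. Hence
$p_i\ge\sum_{\ell>g_i}2^{-\ell}=1/w_i$.
\end{proof}

The next lemma involves neither the scores nor the random levels.

\begin{lemma}
\label{lem:mean}
For each $m\le n$, $A_m-1$ is a sum of independent mean-zero terms, each at most
$1/b$ in absolute value, with total variance at most $3/(8b)$.
\end{lemma}

\begin{proof}
The terms are $(w_iB_i-1)/m$ for $i\le m$. A term vanishes if $w_i=1$, and
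otherwise $|w_iB_i-1|\le w_i<i/b\le m/b$. Since
$\operatorname{Var}(w_iB_i)=w_i-1=\sum_{\ell\ge1}2^{\ell-1}\mathbf{1}[2^\ell b<i]$,
\begin{align}
\label{eq:variance}
  m^2\operatorname{Var}(A_m)
  =\sum_{\ell\ge1}2^{\ell-1}(m-2^\ell b)_+
  \le\sum_{\ell\in\mathbb{Z}}2^{\ell-1}(m-2^\ell b)_+
  =am-\frac23a^2b
  \le\frac{3m^2}{8b}.
\end{align}
Here $a$ is the largest number $2^\ell$, $\ell\in\mathbb{Z}$, below $m/b$, and the
last step maximizes the quadratic in $a$.
\end{proof}

Let $0<\lambda<3b$. If $\xi$ has mean zero and $|\xi|\le1/b$, then the exponential
series and $r!\ge2\cdot3^{r-2}$ give
\begin{align}
  \Ex e^{\pm\lambda\xi}
  \le1+\frac{\lambda^2\,\Ex\xi^2}{2}\sum_{r\ge2}\left(\frac{\lambda}{3b}\right)^{r-2}
  \le\exp\left(\frac{\lambda^2\,\Ex\xi^2}{2(1-\lambda/(3b))}\right).
\end{align}
Apply Jensen's inequality to the average $R$, and then multiply this bound over
the independent terms in Lemma~\ref{lem:mean}:
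\begin{align}
\label{eq:jensen}
  \Ex e^{\pm\lambda(R-1)}
  \le\sum_{m=1}^n\pi_m\,\Ex e^{\pm\lambda(A_m-1)}
  \le\exp\left(\frac{3\lambda^2}{16b\,(1-\lambda/(3b))}\right).
\end{align}
Put $L=\log(3/\delta)$ and $s=\sqrt{3L/(16b)}$, and choose $1/\lambda=1/(3b)+s/L$.
The right side of Equation~\ref{eq:jensen} becomes $e^{\lambda s}$. By Markov's
inequality, each of $\pm(R-1)$ exceeds $s+L/\lambda=2s+L/(3b)$ with probability at
most $e^{-L}$. That is,
\begin{align}
\label{eq:tail}
  \Pr\left(|R-1|>\sqrt{\frac{3L}{4b}}+\frac{L}{3b}\right)\le\frac{2\delta}{3}.
\end{align}
By Proposition~\ref{prop:average} and Lemma~\ref{lem:good}, $E/F=R$ except with
probability at most $\delta/3$, which completes the proof.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{The original proof}
The estimate and the theorem are due to \citet{mussmann2026}, whose proof is the
only earlier one we know. Lemma~\ref{lem:good} is their argument that levels do
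not fill early, in condensed form. The numbers $F\pi_m$, and a longer evaluation
of essentially the sum in Equation~\ref{eq:variance}, appear inside the variance
calculation of their Appendix~A.2. What we add is the independent sample, and the
use of $\pi$ to decompose the estimate itself. With these, the one application of
Jensen's inequality in Equation~\ref{eq:jensen} takes the place of the martingale
machinery \citep{dzhaparidze2001}, the score-dependent bound on the increments,
and the expansion of the conditional variance as a triple sum. In addition, their
increment and variance bounds are established only on a good event, so applying
the martingale inequality implicitly calls for a stopping argument. None is needed
here, since Equation~\ref{eq:tail} is unconditional.

\paragraph{Inverse probability estimates and convexity}
Our tools are classical. The weights $I_i/p_i$ are of the historic inverse
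probability type \citep{cohen2015,ting2014}, and reducing monotone sums to counts
is familiar from work on decaying aggregates \citep{cohen2006}. The variables
$u_i$ are a randomized Rosenblatt transform \citep{rosenblatt1952,brockwell2007}.
\citet{hoeffding1963} handled sampling without replacement by writing a dependent
sum as a conditional expectation of an independent one, and \citet{bentkus2004}
compares bounded martingales with sums of independent two-valued variables. Our
last step is the standard proof of Bernstein's inequality
\citep[Chapter~2]{boucheron2013}, and the halved second term comes from its choice
of $\lambda$.

\paragraph{Priority sampling}
\citet{zharkov2026} build oracle-based estimates on priority sampling
\citep{duffield2007}, whose variance has a short analysis \citep{daliri2024}. With
adaptive queries, they retrieve only $\mathcal{O}(\log n+\epsilon^{-2})$ objects
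for error $\epsilon$. Those guarantees concern a different estimate and are stated
for constant success probability, so they do not give Theorem~\ref{thm:main}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Limitation of exact retrieval}
Like the original analysis, ours treats a fixed query and an exact oracle. If the
oracle misses objects, $p_i$ need not be the conditional probability of retrieving
$x_i$, and Proposition~\ref{prop:average} can fail.

\paragraph{Opportunity to drop the union bound}
The size of the dataset enters Theorem~\ref{thm:main} only through
Lemma~\ref{lem:good}, which makes $k$ grow like $\log\log n$ so that $E/F$ and $R$
agree exactly. It is enough for them to be close. Appendix~\ref{app:nfree} shows
that they are close as soon as $k\ge8\log(3/\delta)$, at the cost of one more term
in the error.

\begin{thebibliography}{99}

\bibitem[Bentkus(2004)]{bentkus2004}
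V.~Bentkus. On Hoeffding's inequalities. \emph{Annals of Probability}, 32(2),
2004.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A
Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Brockwell(2007)]{brockwell2007}
A.~E. Brockwell. Universal residuals: A multivariate transformation.
\emph{Statistics \& Probability Letters}, 77(14), 2007.

\bibitem[Cohen(2015)]{cohen2015}
E.~Cohen. All-distances sketches, revisited: HIP estimators for massive graphs
analysis. \emph{IEEE Transactions on Knowledge and Data Engineering}, 27(9), 2015.
arXiv:1306.3284.

\bibitem[Cohen and Strauss(2006)]{cohen2006}
E.~Cohen and M.~J. Strauss. Maintaining time-decaying stream aggregates.
\emph{Journal of Algorithms}, 59(1), 2006.

\bibitem[Daliri et~al.(2024)]{daliri2024}
M.~Daliri, J.~Freire, C.~Musco, A.~Santos, and H.~Zhang. Simple analysis of
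priority sampling. In \emph{SOSA}, 2024. arXiv:2308.05907.

\bibitem[Duffield et~al.(2007)]{duffield2007}
N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary
subset sums. \emph{Journal of the ACM}, 54(6), 2007.

\bibitem[Dzhaparidze and van Zanten(2001)]{dzhaparidze2001}
K.~Dzhaparidze and J.~H. van Zanten. On Bernstein-type inequalities for
martingales. \emph{Stochastic Processes and their Applications}, 93(1), 2001.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem[Karppa et~al.(2022)]{karppa2022}
M.~Karppa, M.~Aum\"uller, and R.~Pagh. DEANN: Speeding up kernel-density
estimation using approximate nearest neighbor search. In \emph{AISTATS}, 2022.

\bibitem[Mussmann et~al.(2017)]{mussmann2017}
S.~Mussmann, D.~Levy, and S.~Ermon. Fast amortized inference and learning in
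log-linear models with randomly perturbed nearest neighbor search. In \emph{UAI},
2017.

\bibitem[Mussmann et~al.(2026)]{mussmann2026}
S.~Mussmann, M.~S. Raje, K.~Tumkur, O.~Messoussi, C.~Hachem, and S.~Jacob. Sum
estimation via vector similarity search. arXiv:2601.11765, 2026.

\bibitem[Rosenblatt(1952)]{rosenblatt1952}
M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Annals of
Mathematical Statistics}, 23(3), 1952.

\bibitem[Ting(2014)]{ting2014}
D.~Ting. Streamed approximate counting of distinct elements: Beating optimal batch
methods. In \emph{KDD}, 2014.

\bibitem[Zharkov et~al.(2026)]{zharkov2026}
S.~Zharkov, K.~Singal, A.~Padaki, and A.~Andoni. Attention via black-box vector
search. arXiv:2610.10135, 2026.

\end{thebibliography}

\appendix

\section{A bound that does not depend on the dataset size}
\label{app:nfree}

This appendix proves the by-product described in Section~\ref{sec:discussion}. It
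is not needed for Theorem~\ref{thm:main}.

\begin{proposition}
Let $0<\delta<1$ and $L=\log(3/\delta)$. Suppose $k\ge8L$, and let
$b=k-\lceil\sqrt{2kL}\rceil$. For every $n$, with probability at least $1-\delta$,
\begin{align}
  \frac{|E-F|}{F}\le\sqrt{\frac{3L}{4b}}+\frac{L}{3b}+\frac{2}{\sqrt b}.
\end{align}
\end{proposition}

\begin{proof}
Use the construction of Section~\ref{sec:sample} with this $b$. The derivation of
Equation~\ref{eq:tail} is valid for every integer $b\ge1$. By Chebyshev's
inequality, it therefore suffices to show $\Ex(E/F-R)^2\le4\delta/(3b)$.

By Equation~\ref{eq:parts}, $E-FR=\sum_if_iD_i$, where
$D_i=I_i/p_i-\Ex[w_iB_i\mid\lev]$. Each $D_i$ is a function of $(p_i,I_i)$ with
mean zero given $\ell_1,\dots,\ell_{i-1}$, so the $D_i$ are uncorrelated. If
$p_i\ge1/w_i$, then $D_i=0$. Otherwise, $D_i$ equals
$d=1/p_i-w_i\le(1-p_i)/p_i$ when $I_i=1$, so its conditional variance is
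$d^2p_i/(1-p_i)\le d\le1/p_i$. In this case the highest level $\ell$ that is not
open at $i$ satisfies $\ell>g_i$ and $1/p_i\le2^\ell$. Thus
\begin{align}
  \Ex D_i^2\le\sum_{j\ge0}2^{j+1}w_i\,
  \Pr(\text{level }g_i+1+j\text{ is not open at }i).
\end{align}
Since $i\le2^{g_i+1}b$, the number of earlier objects on level $g_i+1+j$ has mean
at most $2^{-j}b$. By Equation~\ref{eq:chernoff}, the probability above is at most
\begin{align}
  (b/k)^ke^{k-b}\cdot2^{-jk}e^{b(1-2^{-j})}
  \le\frac\delta3\left(\frac{\sqrt e}{2}\right)^{jk}
  \le\frac\delta3\,4^{-j},
\end{align}
where we used $1-2^{-j}\le j/2$, $b\le k$ and $k\ge8$. Hence
$\Ex D_i^2\le4\delta w_i/3$. For $i\le k$ we have $p_i=1$ and $D_i=0$. For $i>k$
we have $w_if_i\le if_i/b\le F/b$. Therefore
\begin{align}
  \Ex(E-FR)^2=\sum_{i>k}f_i^2\,\Ex D_i^2
  \le\frac{4\delta}{3}\sum_{i>k}w_if_i^2
  \le\frac{4\delta}{3b}F^2 ,
\end{align}
as required.
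\end{proof}

\end{document}
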